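\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\E}{\mathbb E}

\begin{document}
\title{Quantum Query Complexity of\\ Exact Linear Separation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Exact linear separation is the task of finding a halfspace that agrees with all of $n$ labeled examples in $\mathbb R^d$, however small the margin. For quantum algorithms that query the examples, the known bounds are $\Omega(\sqrt{nd})$ and $\widetilde O(d^3\sqrt n)$. We show that on sparse examples with short entries the complexity is $\widetilde\Theta(\min\{n,d\sqrt n\})$. The same bound holds for deciding separability and for computing the hard-margin support vector machine. In particular, the quantum speedup ends at $d\approx\sqrt n$. For arbitrary real examples we give an algorithm with $\widetilde O(d^{3/2}\sqrt n)$ queries. We also show that a small margin $\gamma$ multiplies the lower bound $\sqrt{nd}$ by about $\sqrt{\log(1/\gamma)}$, until the exact bound is reached.
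\end{abstract}

\begin{IEEEkeywords}
Supervised learning, halfspaces, support vector machine, linear programming, quantum query complexity.
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{F}{itting} a halfspace to labeled data is the basic instance of empirical risk minimization. Given $(x_j,y_j)_{j=1}^n$ with $x_j\in\mathbb R^d$ and $y_j=\pm1$, put $z_j=y_jx_j$. A \emph{separator} is a vector $\theta$ with $\langle\theta,z_j\rangle>0$ for every $j$. Finding one is a linear feasibility problem with $n$ constraints and $d$ variables.

A classical algorithm must read a constant fraction of the sample, since a single example can change the answer. A quantum algorithm can locate a misclassified example with $O(\sqrt n)$ queries by Grover search. The quantum perceptron \cite{WKS} repeats this step and uses $\widetilde O(\sqrt n/\gamma^2)$ queries on a sample of margin $\gamma$. Sublinear primal-dual methods \cite{LCW} are also polynomial in $1/\gamma$. Quantum cutting-plane and interior point methods \cite{AG,Sun} are polynomial in $d$ and in the number of bits of precision.

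\subsection{Motivations of exact separation}

The margin can be $2^{-\Omega(d)}$ even when every example has at most three nonzero entries, all equal to $\pm1$. The constraints $\theta_1,\theta_2>0$ and $\theta_{i+1}>\theta_i+\theta_{i-1}$ give an instance. A factor $\log(1/\gamma)$ can therefore be as large as $d$, and it is natural to ask for the cost of separation with no margin assumption.

Apers and Gribling \cite{AG} proved that linear programming needs $\Omega(\sqrt{nd})$ queries to the constraints. For accuracy $\varepsilon$, their upper bound is $d\sqrt n$ times a power of $\log(n/\varepsilon)$. For exact solutions, Objois and Vladu \cite{OV} obtained $\widetilde O(d^3\sqrt n)$ queries from a quantum version of Clarkson's algorithm \cite{Clarkson}. The dependence on $d$ was left open.

There is a reason to suspect that $\sqrt{nd}$ is the answer. At most $d$ support vectors determine the solution, and $d$ marked items can be collected with $O(\sqrt{nd})$ queries. Moreover, inseparability has a certificate of $d+1$ examples, so the adversary method with nonnegative weights cannot prove a larger bound for deciding separability \cite{SS}. However, a support vector may become recognizable only after other ones have been found. The question is whether this forces the searches to be paid for one at a time.

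\subsection{Our contributions}

We answer this question, and determine the complexity for sparse data up to logarithmic factors.

$\bullet$ We prove that $\widetilde\Omega(\min\{n,d\sqrt n\})$ queries are needed to find a separator or to decide separability. The hard examples have entries in $\{0,\pm1\}$, of which at most $\log_2n$ are nonzero.

$\bullet$ We give an algorithm that computes the exact hard-margin support vector machine (SVM) with $O(d\sqrt{bn}\log n)$ queries when an example is described by $b$ bits. For $b=\mathrm{polylog}(n)$, this meets the lower bound for all $n$ and $d$. The algorithm applies to every learning rule of LP type.

$\bullet$ For arbitrary real examples, we reduce the upper bound from $\widetilde O(d^3\sqrt n)$ to $\widetilde O(d^{3/2}\sqrt n)$. In this setting a gap of $\sqrt d$ remains.

$\bullet$ We prove a lower bound that grows as $\sqrt{nd\log(1/\gamma)}$. Thus an algorithm whose cost scales as $\sqrt{nd}$ must depend polynomially on the number of bits of precision.

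\subsection{Organization}

Section II describes the query model and the learning rules. Section III presents the algorithms, and Section IV presents the lower bounds. Section V compares the results, and Section VI concludes. All proofs are in the Appendix.

\section{Preliminaries}

This section fixes the notation and states the known results that we use. Throughout, $n,d\ge2$, and a tilde hides powers of $\log n$ only.

\subsection{Quantum queries}

A query to the sample $X=(z_1,\dots,z_n)$ is the map $\ket j\ket a\mapsto\ket j\ket{a\oplus z_j}$. Operations that do not depend on $X$ are free. An algorithm must be correct with probability at least $2/3$. Our algorithms only read single examples and evaluate predicates of $(j,z_j)$ in superposition, at two queries per evaluation. They therefore also make sense for real examples. A position that satisfies the predicate is called \emph{marked}.

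\begin{itemize}
\item[(F1)] Suppose that a fraction $\sin^2\vartheta$ of the positions is marked, with $0<\vartheta<\pi/2$. Measuring after $i$ Grover iterations gives a marked position with probability $\sin^2((2i+1)\vartheta)$, and all marked positions are equally likely. The average of this probability over $0\le i<L$ is $\frac12-\frac{\sin4L\vartheta}{4L\sin2\vartheta}$. The existence of a marked position can be decided with $O(\sqrt n)$ queries \cite{BBHT}.
\item[(F2)] Given an upper bound $u\ge1$ on the number of marked positions, all of them can be found with certainty using $O(\sqrt{nu})$ queries \cite{BCWZ}.
\item[(F3)] The least of $u$ ordered items can be found with probability $0.99$ using $O(\sqrt u)$ evaluations \cite{DH}.
\item[(F4)] In an array of length $n$ with at most one nonblank entry, detecting that entry takes $\Omega(\sqrt n)$ queries. So does reading a bit stored in it when it is promised to exist \cite{BBBV}.
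\item[(F5)] If a partial function on finite alphabets has quantum query complexity $Q$, then computing it on $r$ independent inputs takes $\Omega(rQ)$ queries \cite{LMRSS}.
\end{itemize}

\subsection{Learning rules of LP type}

Let $Z$ be a known set of possible examples, and let $\mathcal H$ be a set of hypotheses with a total order $\prec$. Each hypothesis either \emph{satisfies} or \emph{violates} each example. A finite $G\subseteq Z$ is \emph{feasible} if some hypothesis satisfies all of it. We assume that there is then a least such hypothesis, denoted by $h(G)$.

The rule $h$ has \emph{basis size} $k\ge1$ if every feasible $G$ contains a set $B$, called a basis, with $|B|\le k$ and $h(B)=h(G)$. This is a form of the LP-type framework \cite{MSW}. By minimality,
\begin{equation}\label{conflict}
h'\prec h(B)\ \Longrightarrow\ h'\text{ violates some }z\in B.
\end{equation}
To \emph{compute the rule} means to output $h(X)$ if $X$ is feasible, and to report infeasibility otherwise.

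For the hard-margin SVM, $\mathcal H=\mathbb R^d$ is ordered by Euclidean norm with ties broken arbitrarily, and $\theta$ satisfies $z$ if $\langle\theta,z\rangle\ge1$. Feasibility is then the same as separability. A feasible $\theta$ is optimal exactly when it is a nonnegative combination of examples with $\langle\theta,z\rangle=1$. By Carath\'eodory's theorem for cones, the basis size is $d$.

The margin of a separable sample is
\[
\max_{\|\theta\|=1}\min_j\ \langle\theta,z_j\rangle/\|z_j\|.
\]

\section{Threshold search over bases}

Suppose first that $Z$ is finite, and put $b=\log_2(|Z|+1)$. A \emph{candidate} is a feasible subset of $Z$ of size at most $k$. There are at most $2^{kb}$ candidates. We maintain a weight $w(B)$ for each of them, and write $W$ for the total weight and $\mu=w/W$.

Define the score of an example, and the active set at threshold $\delta$, by
\begin{align*}
v(z)&=\mu\{B: h(B)\text{ violates }z\},\\
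A_\delta&=\{z\in Z:v(z)\ge\delta\}.
\end{align*}
We search the sample for any active example. If one is found, it eliminates at least a fraction $\delta$ of the weight. The search is kept short, so it may fail even when active examples are present. The following lemma allows us to use such failures.

\begin{lemma}\label{search}
For $0<\tau\le1$, there is a procedure $\mathrm{Search}(\tau)$ that makes $O(1+\tau\sqrt n)$ queries and returns a marked position or ``none''. Every marked position $j$ satisfies
\[
\Pr[j\text{ is returned}]\ge\frac{\tau^2}{5}\Pr[\text{none}].
\]
\end{lemma}

A failure is thus evidence against every candidate that contains active examples, and we lower the weights of those candidates. There is a threshold at which this also removes much of the weight. Put $J=\lceil\log_2(8k)\rceil$ and
\[
a_\delta(B)=\min\{1,\delta|B\cap A_\delta|\}.
\]

\begin{lemma}\label{threshold}
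Suppose that no hypothesis equals $h(B)$ with probability greater than $1/2$ for $B\sim\mu$. Then some $\delta\in\{2^{-1},\dots,2^{-J}\}$ satisfies
\begin{equation}\label{criterion}
\E_{B\sim\mu}\,a_\delta(B)\ge\frac1{8J}.
\end{equation}
\end{lemma}

These two lemmas lead to Algorithm \ref{alg}.

\begin{algorithm}[htb]
\caption{Threshold search over bases}\label{alg}
\begin{algorithmic}
\STATE \textbf{Step 1 (Initialization):} Set $w(B)=1$ for every candidate. Let $\mathcal L$ be an empty list.
\STATE \textbf{Step 2 (Heavy hypothesis):} If the candidates with some common hypothesis have $\mu$-mass greater than $1/2$, add that hypothesis to $\mathcal L$, set their weights to zero, and go to Step 5.
\STATE \textbf{Step 3 (Selection):} Choose $\delta$ as in Lemma \ref{threshold}. Mark the positions $j$ with $z_j\in A_\delta$, and run $\mathrm{Search}(\delta/\sqrt b)$.
\STATE \textbf{Step 4 (Update):} If $j$ is returned, set $w(B)=0$ whenever $h(B)$ violates $z_j$. Otherwise, multiply every $w(B)$ by $e^{-\delta a_\delta(B)}$.
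\STATE \textbf{Step 5 (Termination):} If $W\ge e^{-100kb}$, go to Step 2. Otherwise, output the least hypothesis in $\mathcal L$ that satisfies all of $X$, or report infeasibility if there is none.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{upper}
Every rule with basis size $k$ on a finite domain can be computed with $O(k\sqrt{bn}\log n)$ quantum queries.
\end{theorem}

Several ingredients of Algorithm \ref{alg} are classical. Accepting any element whose score passes a threshold is the selection rule of thresholding greedy algorithms \cite{Tem,Xu}. Weighted elimination is as in \cite{LW}, and halving a family of pairwise conflicting certificates goes back to \cite{Yan}. What we add is the treatment of failed searches, which makes both outcomes of a search pay for its cost.

When examples have long descriptions, the next theorem gives a better bound.

\begin{theorem}\label{general}
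Every rule with basis size $k$, on any domain, can be computed with $O(\sqrt n\,(k\log n)^{3/2})$ quantum queries.
\end{theorem}

The proof uses Clarkson's doubling of weights \cite{Clarkson}, as does \cite{OV}. We keep every example that has been read and sample only among the current violators. A round then needs $\widetilde O(k)$ new examples, in place of a fresh sample of size about $k^2$.

\section{Optimality on sparse examples}

Let $Z_{n,d}$ be the set of vectors in $\{0,\pm1\}^d$ with at most $\log_2n$ nonzero entries. Our hard samples come from $Z_{n,d}$ and encode a sequence of lookups in a shuffled table.

Fix an integer $\ell\ge2$, put $M=2^\ell$ and $p=4\ell$, and let $1\le T\le M$. The \emph{lookup problem} has four elements.

$\bullet$ \emph{Table.} A cell is an element of $\mathcal C=(\{0,1\}^\ell)^p$. The sets of keys and values are
\[
K=[T]\times[p]\times\{0,1\}^\ell,\qquad\Sigma=\mathcal C^\ell.
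\]
The table is a uniformly random function $\varphi:K\to\Sigma$. We say that the key $(t,i,c)$ belongs to step $t$.

$\bullet$ \emph{Computation.} A state consists of $\ell+1$ cells, and the initial state is $\sigma^1=0$. At step $t$, the state $\sigma^t=(\sigma_0,\dots,\sigma_\ell)$ requests the $p$ keys named by its first cell,
\[
R_t=\{(t,i,\sigma_0[i]):i\in[p]\}.
\]
The next state is
\begin{equation}\label{transition}
\sigma^{t+1}=\Big((\sigma_1,\dots,\sigma_\ell)\oplus\bigoplus_{\kappa\in R_t}\varphi(\kappa),\ \sigma_0\Big).
\end{equation}

$\bullet$ \emph{Access.} Let $N=|K|$ and $m=\lceil N\ln(100N)\rceil$. Let $g:[m]\to K$ be uniformly random and independent of $\varphi$. An algorithm may query only the array $j\mapsto(g(j),\varphi(g(j)))$.

$\bullet$ \emph{Output.} The algorithm must output the \emph{transcript}, which is the ordered list of the $Tp$ requested values.

\begin{theorem}\label{lookup}
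A quantum algorithm that outputs the transcript with probability at least $1/10$ makes at least $T\sqrt{TM}/(600\ell)$ queries.
\end{theorem}

Up to logarithmic factors, each step thus costs a search of the whole array. We prove this with Zhandry's compressed oracles \cite{Zhandry}, using commutator estimates as in \cite{DFMS}. That technique has given lower bounds for hash chains \cite{CFHL} and for inversion challenges presented in sequence \cite{CGLQ}.

A difficulty here is that the algorithm can afford to read all the keys of some steps. If such a step could send many states to one state, the steps after it could be prepared in advance. The transition \eqref{transition} is an unbalanced Feistel round \cite{SK}, so it is a bijection for every table. This is what lets the bound hold all the way to $T=M$.

We write the lookups as Horn clauses, and the clauses as linear inequalities in the manner of \cite{DLR}. This gives the main result.

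\begin{theorem}\label{main}
For samples of $n$ examples from $Z_{n,d}$, consider the tasks of deciding separability, finding a separator of a separable sample, and computing the hard-margin SVM. The quantum query complexity $Q$ of each task satisfies
\[
c\,\frac{\min\{n,d\sqrt n\}}{\log^8n}\le Q\le C\min\{n,d\sqrt n\log^2n\},
\]
where $c$ and $C$ are positive absolute constants.
\end{theorem}

The hard samples have exponentially small margin. Placing several short computations side by side gives a bound at intermediate margins.

\begin{theorem}\label{margin}
There is an absolute constant $C$ such that the following holds for $d\le n$ and $0<\gamma\le n^{-C}$. Finding a separator of $n$ examples from $Z_{n,d}$, under the promise that the margin is at least $\gamma$, takes
\[
\Omega\Big(\min\big\{n,\ d\sqrt n,\ \sqrt{nd\log(1/\gamma)}\big\}\big/\log^9n\Big)
\]
quantum queries.
\end{theorem}

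\section{Comparisons}

Table \ref{tab} lists the bounds for exact solutions. Our lower bound also applies to exact linear programming, since separability is the feasibility of the system $\langle\theta,z_j\rangle\ge1$.

\begin{table}[htb]
\renewcommand{\arraystretch}{1.4}
\centering
\caption{Quantum queries for exact solutions, $d\le\sqrt n$.}\label{tab}
\begin{tabular}{|l|c|c|}\hline
 & Lower bound & Upper bound\\\hline
Earlier work \cite{AG,OV} & $\Omega(\sqrt{nd})$ & $\widetilde O(d^3\sqrt n)$\\\hline
Here, real examples & $\widetilde\Omega(d\sqrt n)$ & $\widetilde O(d^{3/2}\sqrt n)$\\\hline
Here, sparse examples & $\widetilde\Omega(d\sqrt n)$ & $\widetilde O(d\sqrt n)$\\\hline
\end{tabular}
\end{table}

It is instructive to compare a single halfspace with a vote of halfspaces. The usual boosting argument \cite{Freund}, together with (F2), gives the following.

\begin{proposition}\label{vote}
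For a separable sample, $\widetilde O(\sqrt{nd})$ quantum queries suffice to find a majority vote of $O(\log n)$ halfspaces that is correct on every example.
\end{proposition}

At $d=\sqrt n$, a consistent vote therefore costs $\widetilde O(n^{3/4})$ queries, while a consistent halfspace costs $\widetilde\Omega(n)$. Proper learning is polynomially more expensive than improper learning in this model.

\section{Conclusion and further discussions}

We have studied the number of quantum queries needed to separate a sample exactly. First, on sparse examples it is $\widetilde\Theta(\min\{n,d\sqrt n\})$. Second, on arbitrary real examples it is at most $\widetilde O(d^{3/2}\sqrt n)$. Third, any bound of the form $\widetilde O(\sqrt{nd}\log^a(1/\gamma))$ must have $a\ge1/2$.

Three matters are not settled. For dense examples, our bounds differ by a factor of $\sqrt d$. We have no upper bound that matches Theorem \ref{margin} at intermediate margins. Finally, Algorithm \ref{alg} is efficient in queries only, because it maintains exponentially many weights.

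\appendices
\section{Proofs}

We first prove the upper bounds, then the bound for the lookup problem, and finally its consequences for separation.

\subsection{Upper bounds}

\begin{proof}[Proof of Lemma \ref{search}]
Suppose that $u\ge1$ positions are marked. Add $n$ unmarked positions, so that $\sin^2\vartheta=u/(2n)$ and $\vartheta\le\pi/4$. An \emph{$L$-run} chooses $i$ uniformly from $\{0,\dots,L-1\}$, applies $i$ Grover iterations, measures, and checks the result.

If $L\vartheta\le\pi/4$, then all angles in (F1) are at most $\pi/2$. The run succeeds with probability at least
\[
\frac{4\vartheta^2}{\pi^2}\cdot\frac{4L^2-1}{3}\ge\frac{L^2u}{5n}.
\]
Otherwise $4L\sin2\vartheta\ge16L\vartheta/\pi\ge4$, and the run succeeds with probability at least $1/4$. In both cases the probability is at least $\frac15\min\{1,L^2u/n\}$.

Let $L_0$ be the least of $1,2,4,\dots$ that is at least $\tau\sqrt n$. The procedure makes seven $L$-runs for each $L=1,2,4,\dots,L_0$, and stops at the first success. It uses $O(L_0)$ queries.

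Let $P$ be its success probability, and put $x=L_0^2u/n\ge\tau^2u$. If $x\le1$, then $P\ge x/5$. If $x>1$, then $\lfloor\log_4x\rfloor+1$ values of $L$ satisfy $L^2u/n\ge1$. Since $(4/5)^7<1/4$, we get $1-P\le\min\{1/4,1/x\}$. In both cases $P\ge x(1-P)/5$. By symmetry, each marked position is returned with probability $P/u\ge\tau^2(1-P)/5$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{threshold}]
Put $c(B)=\mu\{B':h(B')\prec h(B)\}$. Two independent candidates have the same hypothesis with probability at most $1/2$. By symmetry, $\E c(B)\ge1/4$. By \eqref{conflict},
\[
c(B)\le\min\Big\{1,\sum_{z\in B}v(z)\Big\}.
\]
Every $v\in[0,1]$ satisfies $v\le2^{-J}+\sum_{i=1}^J2^{-i}\mathbf 1[v\ge2^{-i}]$. Since $k2^{-J}\le1/8$ and $\min\{1,\cdot\}$ is subadditive,
\[
c(B)\le\frac18+\sum_{i=1}^Ja_{2^{-i}}(B).
\]
Taking expectations proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{upper}]
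If $k\sqrt b>\sqrt n$, read the whole sample. Otherwise run Algorithm \ref{alg}.

\emph{Number of queries.} Each addition to $\mathcal L$ at least halves $W$. A successful search multiplies $W$ by at most $1-\delta$. A failed search multiplies it by at most $1-\delta/(16J)$, by \eqref{criterion} and the inequality $e^{-x}\le1-x/2$ on $[0,1]$.

Before the last round, $\ln W$ falls by at most $101kb$. Hence $|\mathcal L|=O(kb)$, and the thresholds $\delta_t$ of the successive searches satisfy $\sum_t\delta_t=O(Jkb)$. Since $\delta_t\ge1/(16k)$ and $k\sqrt b\le\sqrt n$, search $t$ costs $O(\delta_t\sqrt{n/b})$ queries. All searches together cost $O(Jk\sqrt{bn})$.

Whether a given hypothesis satisfies $X$ can be tested with error $n^{-O(1)}$ using $O(\sqrt n\log n)$ queries. Apply (F3) to $\mathcal L$, ranking last the hypotheses that fail this test. This produces the output of Step 5 with probability at least $0.9$, using $O(\sqrt{kbn}\log n)$ queries.

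\emph{Correctness.} If $X$ is infeasible, then no hypothesis satisfies it, and Step 5 reports this. Otherwise, fix a basis $B^*$ of $X$ and one position $j(z)$ for each $z\in B^*$. It suffices to show that $h(X)$ enters $\mathcal L$ with probability at least $0.95$.

A successful search never changes $w(B^*)$. The failed searches multiply it by $e^{-Y}$ in total, where
\[
Y\le\sum_{z\in B^*}\sum_t\delta_t^2\,
\mathbf 1[z\text{ is active at search }t\text{, which fails}].
\]
Apply Lemma \ref{search} conditionally on the past, with $\tau^2=\delta_t^2/b$. It gives
\[
\E Y\le5b\sum_{z\in B^*}\sum_t\Pr[\text{search }t\text{ returns }j(z)].
\]
Once $j(z)$ has been returned, $v(z)$ stays zero, so $j(z)$ is never returned again. Thus $\E Y\le5kb$, and $Y\le100kb$ with probability at least $0.95$.

At termination, $w(B^*)\le W<e^{-100kb}$. When $Y\le100kb$, this is possible only if Step 2 has set $w(B^*)$ to zero. In that case $h(X)=h(B^*)$ belongs to $\mathcal L$.
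\end{proof}

For the next two proofs, let $\mathcal H_X$ be the set of all $h(G)$ with $G\subseteq X$ feasible. Then $|\mathcal H_X|\le(n+1)^k$. Put $\lambda=(k+1)\ln(n+1)+5$. We use the Chernoff bound in the following form: a sum of independent Bernoulli variables with mean at most $u/6$ exceeds $u$ with probability at most $2^{-u}$.

\begin{proof}[Proof of Theorem \ref{general}]
Start with $G_1=\emptyset$, and perform $R=k(\lceil\log_2n\rceil+1)$ rounds. In round $t$, let $h_t=h(G_t)$, and let $c_{t,j}$ be the number of rounds $t'<t$ in which $h_{t'}$ violates $z_j$. Mark each position independently with probability
\[
\pi_{t,j}=\min\{1,2^{c_{t,j}}/n\}\,\mathbf 1[h_t\text{ violates }z_j].
\]
After a uniform random number has been drawn for each $j$, this is a predicate of $(j,z_j)$. Collect the marked examples by (F2) with $u=\lceil6(\lambda+1)\rceil$, and add them to $G_t$ to form $G_{t+1}$.

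If some $G_t$ is infeasible, report infeasibility. Otherwise test $h_{R+1}$ against $X$, with error at most $0.01$. Output it if it passes, and report infeasibility if it fails. The cost is $O(R\sqrt{nu})$, as claimed, and infeasible samples are handled correctly.

Now let $X$ be feasible, and fix positions for a basis of $X$. Consider the ideal process in which all marked positions are collected. A position is violated in at most $\lceil\log_2n\rceil+1$ rounds, because by then it has been marked with certainty. Whenever $h_t\ne h(X)$, we have $h_t\prec h(X)$, so a basis position is violated by \eqref{conflict}. Once $h_t=h(X)$, nothing changes. Hence $h_{R+1}=h(X)$.

It remains to bound the number of marks. For a fixed $h'\in\mathcal H_X$, put
\[
I_t(h')=\sum_{t'<t}\ \sum_{j:\,h'\text{ violates }z_j}\pi_{t',j}.
\]
Since $(1-\pi)e^\pi\le1$, the process $\mathbf 1[h'\text{ satisfies }G_t]\,e^{I_t(h')}$ is a nonnegative supermartingale starting at $1$. Apply the maximal inequality and a union bound over $\mathcal H_X$. With probability at least $1-e^{-5}$, we get $I_t(h_t)\le\lambda$ for every $t$.

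If $h_t$ violates $z_j$, then $j$ has never been marked. Its earlier probabilities were therefore not truncated, and they sum to $(2^{c_{t,j}}-1)/n$. Consequently
\[
\sum_j\pi_{t,j}\le I_t(h_t)+1.
\]
The probability that some round has more than $u$ marks is thus at most $e^{-5}+R2^{-u}<0.1$. Outside this event, the algorithm follows the ideal process.
\end{proof}

\begin{proof}[Proof of Proposition \ref{vote}]
Use the SVM rule, so $k=d$. Perform rounds $t=0,\dots,R-1$, where $R=\lceil3\log_2n\rceil$. Let $c_j$ count the earlier hypotheses that violate $z_j$. We maintain the invariant $\sum_j2^{c_j}\le U_t:=1.1^tn$.

Mark $j$ independently with probability $\min\{1,10\lambda2^{c_j}/U_t\}$. Collect the marked examples by (F2) with $u=\lceil60\lambda\rceil$, and let $h_t$ be their SVM solution. A fixed hypothesis that violates weight greater than $U_t/10$ satisfies all marked examples with probability at most $e^{-\lambda}$. By a union bound, all rounds preserve the invariant and respect the bound $u$ with probability at least $0.9$. At the end, $c_j\le\log_2n+0.14R<R/2$ for every $j$, so the majority is correct.
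\end{proof}

\subsection{The lookup problem}

We need two properties of \eqref{transition}, valid for every fixed table.

\begin{itemize}
\item[(P1)] The map $\sigma^t\mapsto\sigma^{t+1}$ is a bijection. Indeed, the last cell of $\sigma^{t+1}$ determines $R_t$, so the addition can be undone.
\item[(P2)] If $t+\ell\le T$, the first cells of $\sigma^t,\dots,\sigma^{t+\ell}$ determine $\sigma^t$. Indeed, the first cell of $\sigma^{t+i}$ is cell $i$ of $\sigma^t$ plus a function of the first cells of $\sigma^t,\dots,\sigma^{t+i-1}$.
\end{itemize}

\emph{Compressed state.} Assume that the algorithm is unitary until its final measurement. Purify the input by holding each $g(j)$ and each $\varphi(\kappa)$ in its own register, initially in the uniform superposition $\ket+$. Give each register an additional basis vector $\ket\bot$, and define
\[
S=I-(\ket+-\ket\bot)(\bra+-\bra\bot).
\]
This reflection exchanges $\ket+$ and $\ket\bot$. The \emph{compressed state} is obtained from the joint state by applying $S$ to every input register.

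A basis vector of the input registers is a \emph{database} $(\alpha,\beta)$, with $\alpha\in(K\cup\{\bot\})^m$ and $\beta\in(\Sigma\cup\{\bot\})^K$. Initially, the compressed state has $\bot$ in every input register.

Let $O_j$ be the query at position $j$. It adds $(\alpha_j,\beta_{\alpha_j})$ to the answer register, and does nothing if $\alpha_j=\bot$ or $\beta_{\alpha_j}=\bot$. Let $S_j$ apply $S$ to the register $\alpha_j$. Let $C_j$ apply $S$ to the register $\beta_\kappa$ when $\alpha_j=\kappa$, and do nothing when $\alpha_j=\bot$. The reflections on all other registers cancel, so the query acts on the compressed state as
\begin{equation}\label{query}
\widehat O=\sum_j\ket j\bra j\otimes S_jC_jO_jC_jS_j.
\end{equation}
Each query changes at most one entry of $\alpha$ and one entry of $\beta$.

\emph{Progress measure.} The set of \emph{touched} keys of a database is
\[
D=\{\alpha_j:\alpha_j\ne\bot\}\cup\{\kappa:\beta_\kappa\ne\bot\}.
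\]
After $q$ queries, the compressed state is supported on databases with $|D|\le2q$.

Run \eqref{transition} with $\beta$ in place of $\varphi$. A step $t\le T$ is \emph{reached} if $\beta$ is different from $\bot$ on $R_1,\dots,R_{t-1}$, so that $R_t$ is defined. It is \emph{covered} if it is reached and $R_t\subseteq D$. Every reached step, except possibly the last one, is covered.

Let $D_t$ be the set of touched keys that belong to steps $t-\ell,\dots,t$. Define
\[
\omega_t=\max\Big\{0,1-\frac{2|D_t|}{M}\Big\},\qquad
F=\sum_{t\text{ covered}}\omega_t.
\]
We regard $F$ as a diagonal operator on the input registers. It satisfies $0\le F\le T$ and vanishes on the initial database.

\begin{lemma}\label{commutator}
Let $f$ be a real diagonal operator on one input register, and let $x$ be uniform over the values other than $\bot$. Then
\[
\|[f,S]\|\le3\big(\E(f(x)-f(\bot))^2\big)^{1/2}.
\]
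\end{lemma}

\begin{proof}
Subtracting a multiple of the identity, assume $f(\bot)=0$. Put $\ket e=\ket+-\ket\bot$, which has norm $\sqrt2$. Then
\[
\|[f,S]\|=\|[f,\ket e\bra e]\|\le2\sqrt2\,\|f\ket e\|,
\]
and $\|f\ket e\|^2=\E f(x)^2$.
\end{proof}

\begin{lemma}\label{position}
$\|[F,S_j]\|\le3\big(2(\ell+1)/M+N^{-1/2}\big)$.
\end{lemma}

\begin{proof}
Both operators are block diagonal with respect to the entries other than $\alpha_j$, so fix those entries. Changing $\alpha_j$ from $\bot$ to $\kappa$ adds at most one key to $D$. This changes at most $\ell+1$ of the numbers $\omega_t$, each by at most $2/M$.

The reached steps depend only on $\beta$. Only the last reached step $t$ can become newly covered, and only if $\kappa$ is the unique untouched key in $R_t$. Hence $F$ changes by at most $2(\ell+1)/M$, plus an additional $1$ for at most one of the $N$ keys. Now apply Lemma \ref{commutator}.
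\end{proof}

\begin{lemma}\label{value}
$\|[F,C_j]\|\le3T2^{-p/2}$.
\end{lemma}

\begin{proof}
Fix $\alpha$. If $\alpha_j=\bot$, the commutator vanishes. Otherwise let $\kappa=\alpha_j$ belong to step $t$, and fix all entries of $\beta$ other than $\beta_\kappa$. Write $f(x)$ for the value of $F$ when $\beta_\kappa=x$. Since $\kappa$ is touched through $\alpha_j$, neither $D$ nor any of the numbers $\omega_1,\dots,\omega_T$ depends on $x$. By Lemma \ref{commutator}, it suffices to show that $f(x)\ne f(\bot)$ for at most a fraction $2^{-p}$ of the values $x\in\Sigma$.

The function $f$ is constant unless step $t$ is reached, $\kappa\in R_t$, and all other keys of $R_t$ have values in $\beta$. Assume these conditions. Then $f(\bot)=\omega_1+\dots+\omega_t$. Let $t'$ be the first step after $t$ with $\omega_{t'}>0$. If there is none, $f$ is again constant. Otherwise, $f(x)\ne f(\bot)$ implies that $t'$ is covered. Since $|D_{t'}|<M/2$, each of the steps $t'-\ell,\dots,t'$ has at most $(M/2)^p$ first cells that request only touched keys.

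Suppose that $t'\le t+\ell+1$. Then step $t+1$ is one of these steps, and it must be covered. For uniform $x$, the first cell of $\sigma^{t+1}$ is uniform among $M^p$ cells. The fraction of such $x$ is therefore at most $2^{-p}$.

Suppose instead that $t'>t+\ell+1$. On the steps after $t$, replace every $\bot$ in $\beta$ by zero. This does not depend on $x$, and it does not alter the computation up to $\sigma^{t'}$ when $t'$ is covered. The map $x\mapsto\sigma^{t+1}$ is injective. By (P1) and (P2), so is the map from $x$ to the first cells of $\sigma^{t'-\ell},\dots,\sigma^{t'}$. If $t'$ is covered, all these cells request only touched keys. The fraction of such $x$ is at most
\[
\frac{(M/2)^{p(\ell+1)}}{M^{p\ell}}=M^p2^{-p(\ell+1)}=2^{-p}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{lookup}]
We have $T2^{-p/2}=T/M^2\le1/M$. Both $1/M$ and $N^{-1/2}$ are at most $1/\sqrt{TM}$. Since $O_j$ commutes with $F$, equation \eqref{query} and Lemmas \ref{position} and \ref{value} give
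\[
\|[F,\widehat O]\|\le\frac{6(2\ell+4)}{\sqrt{TM}}\le\frac{24\ell}{\sqrt{TM}}.
\]
This bounds the change in the expectation of $F$ during a query. The other operations of the algorithm commute with $F$. After $q$ queries, the compressed state therefore satisfies
\begin{equation}\label{drift}
\E F\le\frac{24\ell q}{\sqrt{TM}}.
\end{equation}

Next we relate success to the database, as in \cite{Zhandry}. A claimed transcript $o$ determines $Tp$ distinct keys through \eqref{transition}. It is correct exactly when $\varphi$ takes the claimed values at those keys. Let $\ket o$ be the corresponding basis vector of those $Tp$ registers, and let $\psi_o$ be the component of the final compressed state with output $o$. The success probability equals
\[
\sum_o\|\bra oS^{\otimes Tp}\psi_o\|^2.
\]
For $x\in\Sigma$ we have $\|S\ket x-\ket x\|=\sqrt{2/|\Sigma|}$, where $|\Sigma|=2^{4\ell^3}$. Hence
\[
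\|S^{\otimes Tp}\ket o-\ket o\|\le Tp\sqrt{2/|\Sigma|}<0.01.
\]
By the triangle inequality,
\[
\Big(\sum_o\|\bra o\psi_o\|^2\Big)^{1/2}\ge\sqrt{0.1}-0.01>0.3.
\]
So with probability at least $0.09$, the database contains the claimed transcript. Every step of such a database is covered.

Suppose that $q\le TM/(8(\ell+1))$. Each key lies in at most $\ell+1$ of the sets $D_t$, so such a database has
\[
F\ge T-\frac{2(\ell+1)\cdot2q}{M}\ge\frac T2.
\]
Then $\E F\ge0.045T$, and \eqref{drift} gives the theorem. If $q>TM/(8(\ell+1))$, the theorem follows from $T\le M$.
\end{proof}

\subsection{From lookups to examples}

Consider Boolean wires numbered $1,\dots,V$. A \emph{literal} $(i,a)$ asserts that wire $i$ has value $a$. Give each literal $\xi$ its own coordinate vector $e_\xi\in\mathbb R^{2V}$.

A \emph{clause} has one literal as its conclusion, and at most $\ell$ literals on distinct earlier wires as its premises. The sample of a list of clauses consists of the example
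\[
\sum_{\xi\text{ a premise}}e_\xi-e_{\text{conclusion}}
\]
for each clause, and the example $e_{(i,0)}+e_{(i,1)}$ for each wire.

\begin{lemma}\label{horn}
Suppose that an assignment satisfies all clauses, and that each true literal is the conclusion of a clause whose premises are all true. Then every separator is negative on the true literals and positive on the false ones. Moreover, some $\theta$ with $\|\theta\|_\infty\le V(\ell+1)^{V+1}$ satisfies $\langle\theta,z\rangle\ge1$ for every example $z$.
\end{lemma}

\begin{proof}
For a separator, the coordinate of a conclusion is less than the sum of the coordinates of the premises. By induction over the wires, all true literals have negative coordinates. The examples $e_{(i,0)}+e_{(i,1)}$ then make the coordinates of the false literals positive.

For the second claim, put $U=(\ell+1)^{V+1}$. Give the true literal of wire $i$ the coordinate $-(\ell+1)^i$, and the false literal the coordinate $(V+1-i)U$. These two numbers sum to at least $1$.

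Consider a clause whose conclusion is on wire $i$. If all premises are true, then so is the conclusion, and the inner product is at least $(\ell+1)^i-\ell(\ell+1)^{i-1}\ge1$. If some premise is false, its coordinate exceeds that of the conclusion by at least $U$. The inner product is then at least $U-\ell(\ell+1)^V\ge1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
For the upper bound, read the whole sample if $d\ge\sqrt n$. Otherwise $\log|Z_{n,d}|=O(\log^2n)$, and we take the cheaper of reading the sample and Theorem \ref{upper} with $k=d$. Computing the SVM solves the other two tasks. It remains to prove the lower bound for those two.

\emph{Encoding.} Let $s=4\ell^3$ be the number of bits in a value. Represent the lookup computation by $V=O(\ell^4T)$ wires, in the order of computation. The bits of $\sigma^1$ are fixed by clauses without premises. Each step has $ps$ wires for the requested values, and $ps$ binary XOR gates for \eqref{transition}. A gate is described by four clauses, one for each pair of input values. None of these clauses depends on $g$ or $\varphi$.

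For each position $j$, with $g(j)=(t,i,c)$, add $s$ further clauses. Their $\ell$ premises state that block $i$ of the first cell of $\sigma^t$ equals $c$. Their conclusions state, bit by bit, that the $i$th value requested at step $t$ equals $\varphi(g(j))$.

The sample has $ms+O(V)=O(\ell^5TM)$ examples, each with at most $\ell+1$ nonzero entries. A query to it can be simulated by two queries to the array.

With probability at least $1-Ne^{-m/N}\ge0.99$, the map $g$ is onto. The true wire values then meet the assumptions of Lemma \ref{horn}. So the sample is separable, and the signs of any separator reveal the transcript. By Theorem \ref{lookup}, finding a separator takes $\Omega(T\sqrt{TM}/\ell)$ queries.

\emph{Deciding separability.} Write the transcript as a bit string $x$. For a known string $u$ of the same length, append a chain of gates that computes $u\cdot x$ modulo $2$ on a final wire $i^*$. Also add the example $e_{(i^*,1)}$. The sizes keep their order. When $g$ is onto, Lemma \ref{horn} shows that the new sample is separable exactly if $u\cdot x$ is even.

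A decision algorithm thus gives a unitary $\mathcal A_u$ whose output bit equals $u\cdot x$ modulo $2$ with probability at least $2/3$. We recover $x$ as in \cite{CDNT}. Let $\mathsf Z$ be the phase flip of the output bit. Then
\[
\bra0\mathcal A_u^\dagger\mathsf Z\mathcal A_u\ket0=(-1)^{u\cdot x}c_u,\qquad c_u\ge1/3.
\]
Apply $\mathcal A_u^\dagger\mathsf Z\mathcal A_u$ controlled on a uniform superposition of $u$, and then apply a Hadamard transform to $u$. The amplitude of $\ket x\ket0$ is $\E_uc_u\ge1/3$. With twice the queries, we obtain the transcript with probability at least $0.99/9>1/10$. Theorem \ref{lookup} applies again.

\emph{Parameters.} We may assume that $n$ is large. Put $\Lambda=\log_2n$, and for a small absolute constant $c_0>0$ let
\[
T=\big\lfloor c_0\min\{d,\sqrt n\}/\Lambda^4\big\rfloor.
\]
If $T\ge1$, let $M$ be the largest power of two not exceeding $c_0n/(\Lambda^5T)$. Then $T\le M$ and $2\le\ell\le\Lambda-1$. The construction uses at most $d$ coordinates and $n$ examples. Pad it with zero coordinates and with copies of $e_{(1,0)}+e_{(1,1)}$. All examples lie in $Z_{n,d}$, and
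\[
T\sqrt{TM}/\ell=\Omega\big(\min\{d,\sqrt n\}\sqrt n/\Lambda^{7.5}\big).
\]

If $T=0$, a bound of $\Omega(\sqrt n)$ suffices, and (F4) provides it. For deciding separability, use copies of $e_1$, at most one of which is replaced by $-e_1$. For finding a separator, replace exactly one copy by $e_2$ or $-e_2$. Every separator reveals which of the two was used.
\end{proof}

\begin{proof}[Proof of Theorem \ref{margin}]
For all $n_0,d_0\ge2$, the preceding proof gives a family of separable samples of size $n_0$ from $Z_{n_0,d_0}$, and a function on this family that can be read from any separator. The function is the transcript, or the sign in the case $T=0$. Its query complexity is
\[
\Omega\big(\min\{n_0,d_0\sqrt{n_0}\}/\log^8n_0\big).
\]
By Lemma \ref{horn}, each sample in the family has a solution of $\langle\theta,z\rangle\ge1$ with entries of size $n_0^{O(d_0)}$. This is immediate when $T=0$.

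Take
\[
d_0=\min\Big\{d,\Big\lfloor\frac{2\log(1/\gamma)}{C\log n}\Big\rfloor\Big\}\ge2,
\]
and put $r=\lfloor d/d_0\rfloor$ and $n_0=\lfloor n/r\rfloor\ge2$. Place $r$ samples from the family on disjoint sets of coordinates, and pad as before. Concatenating their solutions shows that the margin is at least $n^{-O(d_0)}$, which is at least $\gamma$ when $C$ is large enough.

A separator of the whole sample reveals the function on all $r$ parts. By (F5), the number of queries is at least a constant times
\[
\frac{r\min\{n_0,d_0\sqrt{n_0}\}}{\log^8n}
=\Omega\Big(\frac{\min\{n,\sqrt{ndd_0}\}}{\log^8n}\Big).
\]
Substituting the value of $d_0$ completes the proof.
\end{proof}

\begin{thebibliography}{99}
\bibitem{WKS} N. Wiebe, A. Kapoor, and K. M. Svore, ``Quantum perceptron models,'' in \emph{NeurIPS}, 2016.
\bibitem{LCW} T. Li, S. Chakrabarti, and X. Wu, ``Sublinear quantum algorithms for training linear and kernel-based classifiers,'' in \emph{ICML}, 2019.
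\bibitem{AG} S. Apers and S. Gribling, ``Quantum speedups for linear programming via interior point methods,'' arXiv:2311.03215, 2023.
\bibitem{Sun} X. Sun, M. Roget, G. Di Molfetta, and H. Kadri, ``On quantum perceptron learning via quantum search,'' arXiv:2503.17308, 2025.
\bibitem{OV} \'E. Objois and A. Vladu, ``Adaptive sparsification for linear programming,'' arXiv preprint, 2025.
\bibitem{Clarkson} K. L. Clarkson, ``Las Vegas algorithms for linear and integer programming when the dimension is small,'' \emph{J. ACM}, vol. 42, 1995.
\bibitem{SS} R. \v Spalek and M. Szegedy, ``All quantum adversary methods are equivalent,'' \emph{Theory Comput.}, vol. 2, 2006.
\bibitem{BBHT} M. Boyer, G. Brassard, P. H\o yer, and A. Tapp, ``Tight bounds on quantum searching,'' \emph{Fortschr. Phys.}, vol. 46, 1998.
\bibitem{BCWZ} H. Buhrman, R. Cleve, R. de Wolf, and C. Zalka, ``Bounds for small-error and zero-error quantum algorithms,'' in \emph{FOCS}, 1999.
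\bibitem{DH} C. D\"urr and P. H\o yer, ``A quantum algorithm for finding the minimum,'' arXiv:quant-ph/9607014, 1996.
\bibitem{BBBV} C. H. Bennett, E. Bernstein, G. Brassard, and U. Vazirani, ``Strengths and weaknesses of quantum computing,'' \emph{SIAM J. Comput.}, vol. 26, 1997.
\bibitem{LMRSS} T. Lee, R. Mittal, B. W. Reichardt, R. \v Spalek, and M. Szegedy, ``Quantum query complexity of state conversion,'' in \emph{FOCS}, 2011.
\bibitem{MSW} J. Matou\v sek, M. Sharir, and E. Welzl, ``A subexponential bound for linear programming,'' \emph{Algorithmica}, vol. 16, 1996.
\bibitem{Tem} V. N. Temlyakov, ``Relaxation in greedy approximation,'' \emph{Constr. Approx.}, vol. 28, 2008.
\bibitem{Xu} L. Xu, S. Lin, J. Zeng, X. Liu, and Z. Xu, ``Greedy criterion in orthogonal greedy learning,'' arXiv:1604.05993, 2016.
\bibitem{LW} N. Littlestone and M. K. Warmuth, ``The weighted majority algorithm,'' \emph{Inform. Comput.}, vol. 108, 1994.
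\bibitem{Yan} M. Yannakakis, ``Expressing combinatorial optimization problems by linear programs,'' \emph{J. Comput. System Sci.}, vol. 43, 1991.
\bibitem{Zhandry} M. Zhandry, ``How to record quantum queries, and applications to quantum indifferentiability,'' in \emph{CRYPTO}, 2019.
\bibitem{DFMS} J. Don, S. Fehr, C. Majenz, and C. Schaffner, ``Online-extractability in the quantum random-oracle model,'' in \emph{EUROCRYPT}, 2022.
\bibitem{CFHL} K.-M. Chung, S. Fehr, Y.-H. Huang, and T.-N. Liao, ``On the compressed-oracle technique, and post-quantum security of proofs of sequential work,'' in \emph{EUROCRYPT}, 2021.
\bibitem{CGLQ} K.-M. Chung, S. Guo, Q. Liu, and L. Qian, ``Tight quantum time-space tradeoffs for function inversion,'' in \emph{FOCS}, 2020.
\bibitem{SK} B. Schneier and J. Kelsey, ``Unbalanced Feistel networks and block cipher design,'' in \emph{Fast Software Encryption}, 1996.
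\bibitem{DLR} D. Dobkin, R. J. Lipton, and S. Reiss, ``Linear programming is log-space hard for P,'' \emph{Inform. Process. Lett.}, vol. 8, 1979.
\bibitem{Freund} Y. Freund, ``Boosting a weak learning algorithm by majority,'' \emph{Inform. Comput.}, vol. 121, 1995.
\bibitem{CDNT} R. Cleve, W. van Dam, M. Nielsen, and A. Tapp, ``Quantum entanglement and the communication complexity of the inner product function,'' in \emph{Quantum Computing and Quantum Communications}, 1998.
\end{thebibliography}
\end{document}
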